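# Worst-Case Error of the Maximum Likelihood Distribution Function in the Multivariate Bernstein Polynomial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guan estimate a $d$-variate density and its distribution function by maximum likelihood over Bernstein polynomials with nonnegative coefficients. They ask whether a rate of Chung–Smirnov type can be reached. We show that in general it cannot, even for the distribution function. Let $K$ be the number of coefficients and $m_0$ the smallest degree. Suppose that $d\ge2$, $m_0\ge n^\gamma$ and $K\le n^{2-\gamma}$ for some $\gamma>0$. Over the densities in the model that are bounded by 5, the maximal expected Kolmogorov error is $(K/m_0^2)^{1/4}n^{-1/2}$, up to logarithmic factors. With equal degrees this is nearly parametric for $d=2$ and slower by a power of $n$ for $d\ge3$. We also obtain lower bounds at fixed smooth densities that vanish on a face of the cube. For $d\ge6$ there are densities of arbitrarily high finite smoothness, satisfying the assumption of Wang and Guan, for which no choice of degrees with $K\le n+1$ gives a root-$n$ consistent estimate.

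## 1. Introduction

A distribution function is much easier to estimate than a density. In every dimension the empirical distribution has uniform error $\mathcal O(\sqrt{\log\log n/n})$ almost surely. This Chung–Smirnov rate survives smoothing by classical Bernstein polynomials of sufficiently high degree, as Leblanc [1] showed for univariate distributions and Janssen, Swanepoel and Veraverbeke [2] for copulas. See Ouimet [3] for Bernstein estimators on the simplex.

Guan [4] and Wang and Guan [5] choose the coefficients by maximum likelihood instead, in order to exploit the better approximation found by Lorentz [6]. Earlier Hellinger rates for univariate Bernstein mixtures are due to Ghosal [7]. The main theorem of [5] states a bound $\log n/n$ for the $\chi^2$-divergence. Remark 4 of that paper proposes replacing $\log n$ by $\log\log n$, by analogy with [1, 2]. Such an improvement would give the Chung–Smirnov rate for the fitted distribution function.

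This last conclusion is plausible whatever the rate for the density may be. Maximum likelihood estimates of monotone densities [8] and of densities in Sobolev balls [9] converge slowly, yet under suitable conditions their distribution functions are asymptotically equivalent to the empirical one. We know of no corresponding result, positive or negative, for the multivariate Bernstein model.

We determine the worst-case error of the fitted distribution function up to logarithmic factors. For a common degree $m$ with $n^\gamma\le m\le n^{2/d-\gamma}$, and bounded densities in the model, it is $m^{(d-2)/4}n^{-1/2}$ when $d\ge2$. The loss occurs in a correctly specified model, and it is already present in a one-dimensional marginal.

The reason is that the likelihood fits about $m^{(d-1)/2}$ regions along a hyperplane almost separately. Where the true coefficients vanish, nonnegativity makes the local errors one-sided, so integration adds them up. This resembles the incidental parameter effect of Neyman and Scott [10].

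Our main tool is a Hellinger bound on every small cell. The closest earlier work is that of Han, Martínez León and Qian [11]. They prove local Hellinger bounds for univariate Gaussian and Poisson mixtures by perturbing the mixing distribution locally, and then comparing this with a localization of the density. Lemma A.2 is a multivariate beta counterpart based on the same principle.

Section 2 describes the estimate, and Section 3 states the results. Section 4 works out examples, and Section 5 lists what remains open. All proofs are in the Appendices.

## 2. Methodology

### 2.1 Notations

Let $\beta_{mi}(x)=(m+1)\binom mi x^i(1-x)^{m-i}$. For degrees $\mathbf m=(m_1,\dots,m_d)$ with $m_j\ge1$, put $m_0=\min_jm_j$ and $K=\prod_j(m_j+1)$. For a multi-index $0\le i\le\mathbf m$ and a real array $p$, write
$$\beta_i(x)=\prod_{j=1}^d\beta_{m_ji_j}(x_j),\qquad f[p]=\sum_ip(i)\beta_i .$$
Products of arrays are taken entrywise. The model is $\mathcal D_{\mathbf m}=\{f[p]:p\ge0,\ \sum_ip(i)=1\}$.

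A distribution function and its measure share a symbol, and $F_1$ is the first marginal of $F$. Besides the Kolmogorov distance $\|F-G\|_\infty$ we use its variance-stabilized form
$$\rho(F,G)=\sup_t\big|\sqrt{F(t)}-\sqrt{G(t)}\big|.$$
Its square is at most $\int(\sqrt f-\sqrt g)^2$, and hence at most the $\chi^2$-divergence.

We write $U\lesssim V$ if $U\le(\log n)^CV$ for all $n\ge n_0$. We write $U\asymp V$ if $cV\le U\le CV$, with no logarithms. The positive constants $c,C,n_0$ depend only on $d$ and on the constants, or the fixed density, in the hypotheses.

### 2.2 Maximum Approximate Bernstein Likelihood Estimation

Let $\mathbb F_n$ be the empirical distribution of $n$ independent observations from a density $f$ on $[0,1]^d$. Let $\hat f=f[\hat p]$ be any measurable maximizer of the likelihood over $\mathcal D_{\mathbf m}$. Denote its distribution function by $\hat F=\hat F_{\mathbf m}$, and put $\nu=\mathbb F_n-\hat F$.

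Differentiating the log-likelihood toward each vertex of the simplex gives the usual conditions [12]:
$$\int\frac{\beta_i}{\hat f}\,d\nu\le0\quad\text{for all }i,\qquad\text{with equality if }\hat p(i)>0. \tag{1}$$
In particular $\beta_i\le n\hat f$ at each observation. The average of the $\beta_i$ is 1, so
$$\hat f\ge1/n\quad\text{at each observation.} \tag{2}$$

## 3. Asymptotic Results

We use two assumptions. In the first, $f$ may depend on $n$.

**(A.1)** $K\le n^2$, $f\le C_0$, and some $f^*\in\mathcal D_{\mathbf m}$ satisfies $\sup|\sqrt{f^*}-\sqrt f|\le C_0K^{1/4}n^{-1/2}$.

**(A.2)** $f(x)=f_0(x)\prod_jx_j^{a_j}(1-x_j)^{b_j}$ is fixed, with nonnegative integers $a_j,b_j$. The factor $f_0\in C^{(r)}[0,1]^d$ is strictly positive, and its derivatives of order $r$ are $\alpha$-Hölder continuous, $0<\alpha\le1$. We put $k=r+\alpha$.

The only result that we take from [5] is the following approximation lemma.

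**Lemma 3.1** ([5, Lemma 3.1]). *Under (A.2), if $m_0$ is large enough, some $f^*\in\mathcal D_{\mathbf m}$ satisfies $|f^*-f|\le Cm_0^{-k/2}f$.*

Thus (A.2) implies (A.1) when $m_0\ge n^{2/(2k+d)}$ and $K\le n^2$. The lower restriction is met by the choice $m_0\asymp n^{1/k}$ made in [5].

Appendix A defines an event $\Omega_n$ of probability at least $1-2n^{-2}$ that does not depend on $\mathbf m$. For fixed bounded $f$ it occurs almost surely for all large $n$. Statements on $\Omega_n$ hold simultaneously for all permitted degrees.

**Theorem 3.2.** *Let $d\ge1$. Under (A.1), on $\Omega_n$,*
$$\|\hat F-\mathbb F_n\|_\infty\lesssim(K/m_0^2)^{1/4}n^{-1/2}, \tag{3}$$
$$\rho(\hat F,F)\lesssim(K/m_0)^{1/4}n^{-1/2}. \tag{4}$$

The next theorem shows that (3) is attained.

**Theorem 3.3.** *Let $d\ge2$, $\gamma>0$, $m=m_1=m_0\ge n^\gamma$ and $K\le n^{2-\gamma}$. Let $\bar\beta$ be the average of the $\beta_{mi}$ with $i\ge3m/4$, and put*
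$$f(x)=m^{-1/2}\beta_{m,\lfloor m/2\rfloor}(x_1)+(1-m^{-1/2})\bar\beta(x_1). \tag{5}$$
*For large $n$, $f\in\mathcal D_{\mathbf m}$ and $f\le5$. With probability tending to one,*
$$\|\hat F_1-F_1\|_\infty\gtrsim(K/m_0^2)^{1/4}n^{-1/2}. \tag{6}$$
*Consequently $\sup\{\mathrm E_f\|\hat F-F\|_\infty:f\in\mathcal D_{\mathbf m},\ f\le5\}$ equals $(K/m_0^2)^{1/4}n^{-1/2}$ up to a power of $\log n$.*

**Remark 1.** The loss is caused by maximizing the joint likelihood. If the first coordinate is fitted alone with the same degree, then (3) with $d=1$ puts the estimate within $o(n^{-1/2})$ of the empirical marginal. Also, a member of $\mathcal D_{\mathbf m}$ closest to $\mathbb F_n$ in Kolmogorov distance has error at most $2\|\mathbb F_n-F\|_\infty$.

The density (5) changes with $n$. At fixed densities we have the following result.

**Theorem 3.4.** *Let $d\ge2$ and $\gamma>0$, and let $f$ satisfy (A.2) with $a_1\ge1$. On $\Omega_n$, for all degrees with $m_0\ge n^{2/(2k+d)}$ and $Km_1^{2a_1+1}\le n^{2-\gamma}$,*
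$$\rho(\hat F_1,F_1)\gtrsim(K/m_1)^{1/4}n^{-1/2}. \tag{7}$$
*If $a_1=1$, then also*
$$\|\hat F_1-F_1\|_\infty\gtrsim(K/m_1^5)^{1/4}n^{-1/2}. \tag{8}$$

When $m_1=m_0$, the bound (7) matches (4) at each of these densities.

**Remark 2.** Since $\rho^2$ is dominated by the $\chi^2$-divergence, (7) shows that the bound $\log n/n$ in the main theorem of [5] does not hold as stated. Its proof applies limit laws for a fixed coefficient vector uniformly over a set of growing dimension.

In dimension six and higher, even the best degrees may fail. The range $K\le n+1$ below is the one in which [5] asserts strict concavity of the log-likelihood.

**Corollary 3.5.** *Let $d\ge6$, let $k$ be an odd positive integer, and let $f(x)$ be proportional to $\prod_jx_j(1+|x_j-\frac12|^k)$. Then $f$ satisfies (A.2), and almost surely, for all large $n$,*
$$\min_{\mathbf m:\,K\le n+1}\|\hat F_{\mathbf m}-F\|_\infty\gtrsim n^{-\frac12+\frac{d-5}{4k+2d}}.$$

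**Remark 3.** If $k>d$, the minimum includes the common degree $\lceil n^{1/k}\rceil$. At that degree the model approximates $f$ with relative error $\mathcal O(n^{-1/2})$.

## 4. Examples

Integer parts of the degrees are understood.

(i) Let $d=3$ and $m_j=n^{1/3}$. At the density (5), the Kolmogorov error is $n^{-5/12}$ up to logarithms.

(ii) Let $f$ be the product of the beta$(7,7)$ and beta$(5,5)$ densities, which is simulated in [5]. Take a common degree with $n^\gamma\le m\le n^{2/11-\gamma}$. Theorem 3.2, and Theorem 3.4 applied to the second coordinate, show that $\rho(\hat F,F)$ is $m^{1/4}n^{-1/2}$ up to logarithms.

(iii) Let $f$ satisfy (A.2) with $k=8$ and $a_1=1$, and take $m_0=n^{1/8}$ as prescribed in [5]. For $d=6$ and equal degrees, (8) gives $\|\hat F-F\|_\infty\gtrsim n^{-15/32}$. Unequal degrees cause failure already for $d=2$, where $\mathbf m=(n^{1/8},n^{3/4})$ gives $\|\hat F-F\|_\infty\gtrsim n^{-7/16}$.

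## 5. Concluding Remarks

In the range of Theorem 3.3, the ratio $K/m_0^2$ decides whether the fitted distribution function is nearly parametric uniformly over bounded members of the model. Raising the degree of one coordinate can therefore damage the estimated marginal of another.

We have not determined the logarithmic factors. In particular, the Chung–Smirnov rate for $d=2$ with equal degrees remains open. For a fixed density satisfying (A.2) and equal degrees, we prove a polynomial loss in Kolmogorov distance only when $d\ge6$ and the density has a simple zero on a face. We do not know whether (8) is sharp, or what happens at smooth strictly positive densities when $d\ge3$.

## Appendix A. Mathematical Preparation

Assume (A.1), write $f^*=f[p]$, and let $n$ be large. Put $L=\lceil A_0\log n\rceil$, where $A_0=A_0(d)$ is a large constant.

The symbol $\epsilon_n$ denotes a *negligible* term, one that is $\mathcal O(n^{-10})$ even after summation over the cells defined below. Such terms have two sources. Truncations cost at most $n^Ce^{-L}$, with $C$ independent of $A_0$. The strip $[0,1]^d\setminus[n^{-30},1-n^{-30}]^d$ has mass $\mathcal O(n^{-28})$ under $f$ and under every member of the model.

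**Cells.** Consider one coordinate, of degree $m$, and let $s(x)=1+\sqrt{mx(1-x)}$. Then $s(x)\le s(t)+\sqrt{m|x-t|}$. Bernstein's inequality for the binomial distribution gives
$$\beta_{mi}(x)\le(m+1)e^{-L}\quad\text{if }|i-mx|\ge Ls(x). \tag{9}$$

Let $y=\log\{x/(1-x)\}$. Partition $[n^{-30},1-n^{-30}]$ into intervals $I$ with $1/(8L)\le\int_Is\,dy\le1/(4L)$. Parametrize $I$ by $y=y_I+hv$, $|v|\le1$, and let $x_I$ correspond to $v=0$. Since $|d\log s/dy|\le1/2$,
$$\frac1{20}\le Lh\,s(x_I)\le\frac17,\qquad \frac{dx}{dv}\asymp|I|\asymp\frac{x_I(1-x_I)}{Ls(x_I)}\le m^{-1/2}. \tag{10}$$
We have $s\,dy=dy+\sqrt m\,\{x(1-x)\}^{-1/2}dx$, so there are at most $CL^2\sqrt m$ intervals. The integral of $\{x(1-x)\}^{-1/2}$ over $|x-t|\le u$ is at most $Cu/(\sqrt{t(1-t)}+\sqrt u)$. Hence
$$\#\big\{I:\ I\text{ meets }\{x:m|x-t|\le R\}\big\}\le CL^2R/s(t),\qquad R\ge s(t). \tag{11}$$

Let $W_I=\{i:|i-mx_I|\le3Ls(x_I)\}$. On $I$ we have $m|x-x_I|\le s(x_I)$, so (9) applies throughout $I$ when $i\notin W_I$. For $i\in W_I$, put $\theta_i=h(i-mx_I)\in[-1,1]$. Then
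$$\beta_{mi}(x)=\pi_I(v)\,\beta_{mi}(x_I)e^{\theta_iv}.$$
Here $-\log\pi_I$ is the remainder in the linear Taylor expansion of $m\log(1+e^y)$ at $y_I$. The second derivative of this function is at most $s^2$, so $1/2\le\pi_I\le1$.

A *cell* is a product $B=\prod_jI_j$. It has center $x_B$, local coordinates $v\in[-1,1]^d$, and volume $|B|\le CK^{-1/2}$. Let $W_B$ and $\pi_B$ be the corresponding products, and let $s_j$ be the function $s$ for degree $m_j$. If $\sum_i|q(i)|\le2$, then on $B$
$$f[q]=\pi_BS[q]+\mathcal O(Ke^{-L}),\qquad S[q](v)=\sum_{i\in W_B}q(i)\beta_i(x_B)e^{\theta_i\cdot v}. \tag{12}$$

Put $\|\psi\|_B=\max_{|\alpha|\le d}\sup_v|\partial_v^\alpha\psi|$. For $q\ge0$, call $f[q]$ *visible* on $B$ if $\sup_Bf[q]\ge1/n$. If $|\omega|\le1$, then $|\partial^\alpha S[\omega q]|\le S[q]$ for all $\alpha$. So a visible $f[q]$ satisfies
$$f[q]\asymp S[q](0)\text{ on }B,\qquad\|1/S[q]\|_B\le C/S[q](0),\qquad\|S[\omega q]/S[q]\|_B\le C. \tag{13}$$
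By (12), a ratio $f[q']/f[q]$ with visible denominator equals $S[q']/S[q]+\epsilon_n$.

Call a function $\omega$ *admissible* for $B$ if it is holomorphic and bounded by 1 on the polydisc $|z_j-m_jx_{Bj}|\le L^4s_j(x_{Bj})$, $1\le j\le d$.

**Lemma A.1.** *Let $\hat f$ be visible on $B$, and put $D_B^2=\int_B(f^*-\hat f)^2/\hat f$. For every admissible $\omega$,*
$$\big\|S[\omega(p-\hat p)]/S[\hat p]\big\|_B\le CL^{3d}D_B\hat F(B)^{-1/2}+\epsilon_n .$$

*Proof.* Let $S=S[p-\hat p]$, and let $T$ be its Taylor polynomial at 0 of total degree $L$. The coefficients of $S$ have absolute sum at most $2K$. So for every $\alpha$,
$$|\partial^\alpha(S-T)|\le2K\sum_{l\ge0,\ l>L-|\alpha|}\frac{d^l}{l!}\le2Ke^{4d}4^{|\alpha|-L}.$$
Let $\|\cdot\|_2$ refer to the uniform probability on $[-1,1]^d$. The Legendre expansion gives $\sup|T|\le(L+1)^d\|T\|_2$. Markov's inequality for polynomials gives $\sup|\partial^\alpha T|\le L^{2|\alpha|}\sup|T|$. Therefore
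$$|\partial^\alpha S|\le CL^{2|\alpha|+d}(\|S\|_2+K4^{-L})\quad\text{for every }\alpha.$$

By (10) and Cauchy's estimates, $\omega(i)=\sum_\alpha c_\alpha\theta_i^\alpha$ on $W_B$, with $|c_\alpha|\le(2L^2)^{-|\alpha|}$. Thus $S[\omega(p-\hat p)]=\sum_\alpha c_\alpha\partial^\alpha S$ has norm at most $CL^{3d}(\|S\|_2+K4^{-L})$.

Finally, (12) and (13) give $S[\hat p](0)\asymp\hat F(B)/|B|$ and $\|S\|_2\le CD_B\hat F(B)^{1/2}/|B|+CKe^{-L}$. The bound on $\|1/S[\hat p]\|_B$ in (13) completes the proof. ∎

**The event $\Omega_n$.** Let $\Omega_n$ be the event that the strip contains no observation and that
$$\big|\sqrt{\mathbb F_n(A)}-\sqrt{F(A)}\big|\le\sqrt{L/n}\quad\text{for all axis-parallel boxes }A. \tag{14}$$
The relative Vapnik–Chervonenkis inequalities [13, Theorem 5.1] give
$$\mathrm P\Big\{\sup_A\frac{|\mathbb F_n(A)-F(A)|}{\sqrt{\max\{\mathbb F_n(A),F(A)\}}}>u\Big\}\le8(2n+1)^{2d}e^{-nu^2/4}.$$
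Hence $\mathrm P(\Omega_n)\ge1-2n^{-2}$.

For a box $A$ inside a cell $B$, (A.1) gives $|\sqrt{F^*(A)}-\sqrt{F(A)}|\le Cn^{-1/2}$. Put $\eta=4L/n$. On $\Omega_n$ it follows that $|\sqrt{\mathbb F_n(A)}-\sqrt{F^*(A)}|\le\sqrt\eta$. Integrating by parts once in each coordinate, we obtain
$$\Big|\int_A\psi\,d(\mathbb F_n-F^*)\Big|\le C\|\psi\|_B\big\{\sqrt{\eta F^*(A)}+\eta\big\}. \tag{15}$$

**Lemma A.2.** *On $\Omega_n$, every cell satisfies*
$$H_B:=\int_B\big(\sqrt{\hat f}-\sqrt{f^*}\big)^2\lesssim1/n .$$
*Call $B$ heavy if $nF^*(B)\ge\kappa$ and light otherwise, where $\kappa$ is a sufficiently large fixed power of $L$. Then on $\Omega_n$ the following hold.*

*(i) If $B$ is light, then $\mathbb F_n(B)+\hat F(B)\lesssim1/n$.*

*(ii) If $B$ is heavy, then $f^*$ and $\hat f$ are visible, and $\hat f\asymp f^*\asymp F^*(B)/|B|$ on $B$. For admissible $\omega$,*
$$\|S[\omega(p-\hat p)]/S[\hat p]\|_B\lesssim\{nF^*(B)\}^{-1/2}.$$

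*(iii) For every box $A\subset B$, $\ |\int_A\psi\,d\nu|\lesssim\|\psi\|_B\{\sqrt{F^*(A)/n}+1/n\}$.*

## Appendix B. Proof of Lemma A.2

Fix a cell $B_0$ with center $t$. Put $\Lambda=L^{3d+1}$, $\Gamma=\Lambda L^4$ and $\ell_j=16\Gamma^2s_j(t_j)$. Define
$$\omega(z)=\prod_j\{1+(z_j-m_jt_j)^2/\ell_j^2\}^{-1},\qquad\omega_B=\omega(m_1x_{B1},\dots,m_dx_{Bd}).$$
Then $\omega_{B_0}=1$ and $\omega_B\ge K^{-2}$. Applying (11) with $R=2^l\ell_j$, $l\ge0$, shows that $\sum_B\omega_B\lesssim1$.

Let $R_j\ge\ell_j$ be the distance from $m_jx_{Bj}$ to the poles of the $j$th factor. We have
$$\Gamma s_j(x_{Bj})\le\Gamma s_j(t_j)+\Gamma\sqrt{R_j}\le R_j/2 .$$
On the polydisc with radii $R_j/2$, $|\omega|\le4^d\omega_B$. By the Schwarz lemma, $\omega/\omega_B-1$ is therefore $C/\Lambda$ times a function admissible for $B$. In particular, $\omega/\omega_B=1+o(1)$ on $W_B$.

Let $u=f[\omega(p-\hat p)]/\hat f$. By (1), $\int u\,d\nu\le0$, and so
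$$\sum_B\omega_BT_B\le\epsilon_n,\qquad T_B=\omega_B^{-1}\int_Bu\,d\nu .$$
It suffices to prove that
$$T_B\ge\tfrac12H_B-C\Lambda^2\eta\quad\text{for every cell }B, \tag{16}$$
because then $H_{B_0}\le C\Lambda^2\eta\sum_B\omega_B\lesssim1/n$.

Suppose first that $F^*(B)\le\Lambda^2\eta$. Then $\mathbb F_n(B)\le4\Lambda^2\eta$. By (2) and (12), $u/\omega_B\ge-2$ at the observations in $B$. Also
$$-\omega_B^{-1}\int_Bu\,d\hat F\ge\tfrac12\hat F(B)-2F^*(B)-\epsilon_n .$$
Since $H_B\le\hat F(B)+F^*(B)$, (16) follows.

Suppose next that $F^*(B)>\Lambda^2\eta$. Then $B$ contains an observation, so $\hat f$ is visible. Write $G=\hat F(B)$. On $B$ we have $u/\omega_B=\psi_0+\psi_1+\epsilon_n$, where
$$\psi_0=\frac{S[p-\hat p]}{S[\hat p]}=\frac{f^*-\hat f}{\hat f}+\epsilon_n,\qquad\psi_1=\frac{S[(\omega/\omega_B-1)(p-\hat p)]}{S[\hat p]} .$$
Lemma A.1 gives
$$\|\psi_0\|_B\le\frac{C\Lambda D_B}{L\sqrt G}+\epsilon_n,\qquad\|\psi_1\|_B\le\frac{CD_B}{L\sqrt G}+\epsilon_n .$$
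Split $\nu=(F^*-\hat F)+(\mathbb F_n-F^*)$. Using $\int_B|f^*-\hat f|\le D_B\sqrt G$ and (15), we get
$$T_B\ge\Big(1-\frac CL\Big)D_B^2-\frac CL\,\Lambda D_B\sqrt{\eta F^*(B)/G}-\epsilon_n .$$
If $F^*(B)\le2G$, then $\Lambda D_B\sqrt{\eta F^*(B)/G}\le D_B^2+\Lambda^2\eta$. Otherwise
$$\Lambda\sqrt{\eta F^*(B)}\le F^*(B)\le2\{F^*(B)-G\}\le2D_B\sqrt G,$$
and the same quantity is at most $2D_B^2$. Since $D_B^2\ge H_B$, (16) holds in both cases.

Now choose $\kappa\ge L$ so that the bound just proved gives $nH_B\le\kappa/4$. Part (i) is immediate. On a heavy cell, $|\sqrt{\hat F(B)}-\sqrt{F^*(B)}|\le\frac12\sqrt{F^*(B)}$. Both densities are therefore visible, and they are comparable by (13). Hence $D_B^2\le CH_B$, and Lemma A.1 gives (ii). Part (iii) follows from (15) and $\int_A|f^*-\hat f|\le2\sqrt{F^*(A)H_B}+H_B$. ∎

## Appendix C. Proof of Theorem 3.2

Fix $t\in[0,1]^d$ and put $\lambda_j=4L^2s_j(t_j)$. Let $\omega(i)$ be the indicator that $i_j\le m_jt_j-\lambda_j$ for all $j$. By (1),
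$$\mathbb F_n(t)-\hat F(t)=\int\psi\,d\nu,\qquad\psi=1_{[0,t]}-f[\omega\hat p]/\hat f,\qquad|\psi|\le1 .$$
Let $E=\{x\le t:x_j>t_j-2\lambda_j/m_j\text{ for some }j\}$. If $x\notin E$, every index $i$ contributing to $\psi(x)\hat f(x)$ has a coordinate $j$ with
$$u:=|i_j-m_jx_j|\ge\max\{\lambda_j,\ m_j|x_j-t_j|/2\}.$$
Then $Ls_j(x_j)\le Ls_j(t_j)+L\sqrt{2u}\le u$. So $|\psi|\hat f\le Ke^{-L}$ off $E$, by (9). In view of (2), the complement of $E$ contributes $\epsilon_n$.

By (11), $E$ meets $\lesssim N:=\sqrt{K/m_0}$ cells. For each of them put $A_B=B\cap[0,t]$. On a heavy cell, $\psi=1-S[\omega\hat p]/S[\hat p]+\epsilon_n$ on $A_B$, so (13) and Lemma A.2(iii) apply. On a light cell we use Lemma A.2(i). Since $\sqrt{F^*(A_B)}\le\sqrt{F(A_B)}+Cn^{-1/2}$, summing over these cells gives
$$|\mathbb F_n(t)-\hat F(t)|\lesssim\sum_B\sqrt{F(A_B)/n}+N/n .$$
We have $F(A_B)\le CK^{-1/2}$ and $K\le n^2$. The right side is thus $\lesssim NK^{-1/4}n^{-1/2}$, which is (3).

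Alternatively, use $\sum_BF(A_B)\le F(t)$, the Cauchy–Schwarz inequality and (14). They give $|\hat F(t)-F(t)|\le\delta\sqrt{F(t)}+\delta^2$ with $\delta\lesssim\sqrt{N/n}$. Hence $|\sqrt{\hat F(t)}-\sqrt{F(t)}|\le2\delta$, which is (4). ∎

## Appendix D. Proof of Theorem 3.3

Write $x=(x_1,x')$, $i=(i_1,i')$, $r=\lfloor m/2\rfloor$, $\sigma=\sqrt{L/m}$ and $M=\prod_{j\ge2}\sqrt{m_j}$. The right side of (6) is of order $\{M/(n\sqrt m)\}^{1/2}$.

The beta densities of any degree average to 1. Hence $\bar\beta\le4$, and $f=f[p]\in\mathcal D_{\mathbf m}$ with $p(i)$ independent of $i'$. Stirling's formula gives $\beta_{mr}\le\sqrt m$. So $f\le5$, and (A.1) holds with $f^*=f$.

**Step 1: two sign inequalities.** Hoeffding's inequality gives $\beta_{ml}(x_1)\le(m+1)e^{-2m(x_1-l/m)^2}$. With probability tending to one, $\Omega_n$ occurs and each observation has $|x_1-\frac12|\le\sigma$ or $x_1\ge0.7$. We work on this event in Steps 1 and 3.

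If $\hat p(i)>0$, then (1) and (2) show that $\beta_i\ge1/n$ at some observation. Therefore either $|i_1/m-\frac12|\le2\sigma$, in which case we call $i$ *central*, or $i_1/m\ge0.6$.

Let $Z$ be the union of the intervals of the first partition that meet $[\frac12-4\sigma,\frac12+4\sigma]$. Put
$$c_l=\frac{m(m+1)}{l(m-l)},\qquad q(x_1)=m\Big\{\frac1{x_1(1-x_1)}-c_r\Big\},\qquad q_0=q1_Z .$$
On $Z$ we have $q=16m(x_1-\frac12)^2-4+o(1)$. Also $q=m(2+2\cosh y-c_r)$. It follows that the supremum of $|q_0|$, its total variation, and all norms $\|q_0\|_B$ are at most $CL$.

For $0<l<m$,
$$\frac{\beta_{ml}}{x_1(1-x_1)}=\frac{l+1}{m-l}\beta_{m,l+1}+2\beta_{ml}+\frac{m-l+1}l\beta_{m,l-1},\qquad\int_0^1q\beta_{ml}=m(c_l-c_r)\ge0 .$$
The first identity and (1) give $\int q\beta_i/\hat f\,d\nu\le0$ for central $i$. This is a local form of the familiar overdispersion of a fitted mixture; see [12].

For central $i$, $q\beta_i$ is negligible off $Z$. For the other indices with $\hat p(i)>0$, it is negligible on $Z$. Hence, for every array $0\le\omega\le1$ and every $x'$,
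$$\int q_0\frac{f[\omega\hat p]}{\hat f}\,d\nu\le\epsilon_n,\qquad\int_0^1q_0(x_1)\hat f(x_1,x')\,dx_1\ge-\epsilon_n . \tag{17}$$
In the same way, $\int q_0\,dF_1=\epsilon_n$.

**Step 2: local fluctuations.** Let $\ell_j=4L^4\sqrt{m_j}$. For integer vectors $e=(e_2,\dots,e_d)$ with $0\le e_j\le m_j/\ell_j-1$, put
$$\phi_e(z)=\prod_{j\ge2}\{1+(z_j/\ell_j-e_j)^2\}^{-1},\qquad\bar\phi_e=f[\phi_ep]/f .$$
There are $J\asymp ML^{-4(d-1)}$ such vectors. When $|\operatorname{Im}z_j|\le\ell_j/2$ for all $j\ge2$, we have $\sum_e|\phi_e(z)|\le C_1$ for a constant $C_1$. This region contains all the polydiscs in the definition of admissibility.

The function $\bar\phi_e$ depends only on $x'$. It is the mean of $\phi_e$ under independent binomial$(m_j,x_j)$ indices. By Chebyshev's inequality, $\bar\phi_e\ge c$ on the box $e_j\le m_jx_j/\ell_j\le e_j+1$, whose volume is at least $c/J$.

Let $\xi_e=\int q_0\bar\phi_e\,d(\mathbb F_n-F)$. This is an average of $n$ independent centered variables bounded by $CL$. We have $|q_0|\ge2$ on $|x_1-\frac12|\le1/(4\sqrt m)$, so their variance $V_e$ is at least $c/(J\sqrt m)$. In particular $nV_e\ge cn/\sqrt K\ge cn^{\gamma/2}$, which gives $\mathrm E\xi_e^4\le4(V_e/n)^2$. By Hölder's inequality,
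$$\mathrm E\xi_e^+=\tfrac12\mathrm E|\xi_e|\ge\tfrac14\sqrt{V_e/n}.$$
Thus $\Xi=\sum_e\xi_e^+$ has mean at least $c\{J/(n\sqrt m)\}^{1/2}$.

Replacing one observation $X$ by $\tilde X$ changes $\Xi$ by at most $C_1\{|q_0(X_1)|+|q_0(\tilde X_1)|\}/n$. The Efron–Stein inequality gives $\operatorname{var}\Xi\le CL^2/(n\sqrt m)$. Since $J/L^2\to\infty$, with probability tending to one
$$\Xi\gtrsim\{M/(n\sqrt m)\}^{1/2}. \tag{18}$$

**Step 3: the fluctuations add up.** Take $\omega=C_1^{-1}\sum_{e:\xi_e>0}\phi_e$, which is admissible for every cell. Put $\bar\omega=f[\omega p]/f$ and $\hat\omega=f[\omega\hat p]/\hat f$. Both take values in $[0,1]$, and
$$\bar\omega-\hat\omega=\frac{f[\omega(p-\hat p)]}{\hat f}-\bar\omega\,\frac{f[p-\hat p]}{\hat f}.$$
On a heavy cell, (13) and Lemma A.2(ii) show that this differs by $\epsilon_n$ from a function of norm $\lesssim\{nF(B)\}^{-1/2}$. Lemma A.2(iii) then gives
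$$\Big|\int_Bq_0(\bar\omega-\hat\omega)\,d\nu\Big|\lesssim1/n .$$
On a light cell the same bound follows from Lemma A.2(i). The number of cells over $Z$ is $\lesssim M$. With the first inequality in (17), we obtain $\int q_0\bar\omega\,d\nu\le L^CM/n$.

Because $\bar\omega$ depends only on $x'$, the second inequality in (17) now yields
$$\int q_0\,d\hat F_1\ge\int q_0\bar\omega\,d\hat F-\epsilon_n\ge\int q_0\bar\omega\,d\mathbb F_n-\frac{L^CM}n-\epsilon_n=\frac\Xi{C_1}-\frac{L^CM}n-\epsilon_n .$$
Integration by parts bounds the left side by $CL\|\hat F_1-F_1\|_\infty+\epsilon_n$. Moreover, $M/n\le n^{-\gamma/4}\{M/(n\sqrt m)\}^{1/2}$. So (18) proves (6).

The statement about the maximal risk follows from (6), (3) and (14), since $K\ge m_0^2$. ∎

## Appendix E. Proof of Theorem 3.4

Write $a=a_1$, $m=m_1$, $M=\prod_{j\ge2}\sqrt{m_j}$ and $\tau=(M/n)^{1/(a+1)}$. The hypotheses give $M\ge n^c$ and $(m\tau)^{a+1}\le n^{-\gamma/2}$. Take $f^*$ from Lemma 3.1, so that $f/2\le f^*\le2f$ and (A.1) holds.

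Let $U=[\frac14,\frac34]^{d-1}$ and $Q=[0,L^3/m]\times[\frac18,\frac78]^{d-1}$. By (10),
$$nF^*(B)\gtrsim(x_1/\tau)^{a+1}\quad\text{whenever }x\in B\subset Q. \tag{19}$$

**Step 1: the fit at an observation near the face.** Let $X$ be an observation in $[0,\tau]\times U$. Its cell has $F^*(B)\le C\tau^{a+1}/M=C/n$, and so is light. Take $i_1=0$, and for $j\ge2$ let $i_j$ be a mode of the binomial$(m_j,X_j)$ distribution. Then $\beta_i(X)\ge cmM$, and $\beta_i$ is negligible on cells not contained in $Q$.

On a heavy cell, $\beta_i/\hat f$ differs by $\epsilon_n$ from a function of norm at most $C\int_B\beta_i/F^*(B)$. Lemma A.2(iii) gives
$$\Big|\int_B\frac{\beta_i}{\hat f}\,d\nu\Big|\lesssim\{nF^*(B)\}^{-1/2}\int_B\beta_i+\epsilon_n .$$
Use this in (1), and discard all observations in light cells except $X$. By (19) and $a\ge1$,
$$\frac{\beta_i(X)}{n\hat f(X)}\lesssim\sum_B\min\big[1,\{nF^*(B)\}^{-1/2}\big]\int_B\beta_i+\epsilon_n\lesssim m\int_0^1\min(1,\tau/x_1)\,dx_1\lesssim m\tau .$$
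Since $M/(n\tau)=\tau^a$, we conclude that $\hat f(X)\ge\lambda\tau^a$, where $\lambda=L^{-C}$.

**Step 2: low-order coefficients must be positive.** Split $\hat f=g_0+g_1$, where $g_0$ collects the terms with $i_1<a$. For $l\ge a$ and $x_1\le1/m$,
$$\beta_{ml}(x_1)\le4(mx_1)^a\beta_{ml}(1/m).$$
For $x'\in U$, the cell containing $(1/m,x')$ is heavy by (19). Thus $\hat f(1/m,x')\le Cm^{-a}$, and $g_1(x)\le Cx_1^a$ on $[0,1/m]\times U$.

Put $\sigma=\lambda\tau/L$, and let $X$ be an observation in $[0,\sigma]\times U$, lying in the cell $I\times B'$. By Step 1, $g_0(X)\ge\lambda\tau^a/2\ge1/n$. So $g_0$ is visible on that cell, and $g_0(X_1,x')\ge c\lambda\tau^a$ for $x'\in B'$. For $l<a$ and $x_1\le\sigma$,
$$\beta_{ml}(x_1)\ge\tfrac12(x_1/\sigma)^{a-1}\beta_{ml}(X_1).$$
It follows that $\hat f(x)\ge c\lambda\tau x_1^{a-1}$ on $[0,\sigma]\times B'$.

By (14), the number of observations in $[0,\sigma]\times U$ is at least $cn\sigma^{a+1}\gtrsim M$. Each box $[0,\sigma]\times B'$ contains at most $CL$ of them. Hence $\gtrsim M$ distinct sets $B'$ occur, and each has volume $\gtrsim1/M$. Integrating over them, the fitted marginal density satisfies
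$$\hat f_1(x_1)\ge\lambda'\tau x_1^{a-1},\qquad0\le x_1\le\sigma, \tag{20}$$
where $\lambda'\le\lambda$ is a fixed negative power of $L$.

**Step 3: the distribution function.** At $t=\lambda'\tau/L$, (20) gives $\hat F_1(t)\ge Lt^{a+1}/a\ge4F_1(t)$. Therefore
$$\rho(\hat F_1,F_1)\ge\tfrac12\sqrt{\hat F_1(t)}\gtrsim\tau^{(a+1)/2}=\sqrt{M/n},$$
which is (7).

Now let $a=1$, and put $\Delta(z)=(\hat F_1-F_1^*)\{z/(m+1)\}$ for $0\le z\le1$. The density $f^*$ vanishes at $x_1=0$, so (20) gives $\Delta'(0)\ge\lambda'\tau/(m+1)$.

The Bernstein coefficients of $\hat F_1-F_1^*$ in degree $m+1$ lie in $[-1,1]$. Hence $|\Delta^{(l)}|\le2^l$ for all $l$. Markov's inequality, applied to the Taylor polynomial of degree $L$ at 0, gives
$$\Delta'(0)\le2L^2\Big\{\sup_{[0,1]}|\Delta|+\frac{2^{L+1}}{(L+1)!}\Big\}.$$
So $\sup_{[0,1]}|\Delta|\gtrsim\tau/m$. On $[0,1/(m+1)]$, Lemma 3.1 gives
$$|F_1^*-F_1|\le Cm_0^{-k/2}m^{-2}\le CK^{1/4}n^{-1/2}m^{-2}\le C\tau m^{-7/4}.$$
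Thus $\|\hat F_1-F_1\|_\infty\gtrsim\tau/m$, which is (8). ∎

## Appendix F. Proof of Corollary 3.5

Assumption (A.2) holds with $r=k-1$, $\alpha=1$, $a_j=1$ and $b_j=0$. By symmetry we may suppose that $m_1=m_0$. Put $m=\lceil n^{2/(2k+d)}\rceil$.

Suppose that $m_1\ge m$. Since $Km_1^3\le K^{3/2}\le(n+1)^{3/2}$, Theorem 3.4 applies. On $\Omega_n$ it gives $\|\hat F-F\|_\infty\gtrsim m^{(d-5)/4}n^{-1/2}$, as required.

Suppose that $m_1<m$. By degree elevation, $\hat F_1$ has Bernstein coefficients in $[0,1]$ in degree $m+1$. For complex $z$ within $m^{-1/2}$ of $[\frac14,\frac34]$, it follows that
$$|\hat F_1(z)|\le(|z|+|1-z|)^{m+1}\le C .$$
Cauchy's estimates give $|\hat F_1^{(l)}|\le C_lm^{l/2}$ on $[\frac14,\frac34]$.

Fix $\delta>0$ and $l>k+2$, and let $h=m^{-1/2-\delta}$. Take the $l$th finite difference at the nodes $\frac12+h,\frac12,\dots,\frac12-(l-1)h$. For $\hat F_1$ its absolute value is at most $C_lm^{-l\delta}$.

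On $[0,\frac12]$, $F_1$ is a polynomial of degree $k+2$. Because $k$ is odd, $F_1(\frac12+h)$ exceeds the value of that polynomial by at least $ch^{k+1}$. So the same difference of $F_1$ has absolute value at least $ch^{k+1}$. For $l$ large enough,
$$\|\hat F_1-F_1\|_\infty\ge2^{-l}(ch^{k+1}-C_lm^{-l\delta})\ge c'\,n^{-(k+1)(1+2\delta)/(2k+d)}.$$
As $\delta\to0$, the exponent tends to $-\frac12+\frac{d-2}{4k+2d}$, which exceeds the required one. A small fixed $\delta$ completes the proof. ∎
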